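# Uniformly Bounded Pathwise Gradients for Confined SDEs with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathwise gradients of a stochastic differential equation (SDE) can have variance exponential in the time horizon. We show that, for a class containing chaotic and multimodal dynamics, this growth is caused by the order in which the path is sampled. In this class the noise is constant and isotropic, and the drift is a linear restoring force plus a smooth perturbation of any size that decays quadratically at infinity.

We sample the solution by repeated bisection. The path has exactly the right law. For every seed, its derivative with respect to the drift is bounded on the whole time axis, and its derivative with respect to the initial state decays exponentially. The sampler is a change of variables, bi-Lipschitz in the uniform distance, that turns an Ornstein–Uhlenbeck process into the solution. In particular, two such SDEs whose drifts differ by $\varepsilon$ in a weighted $C^3$ norm can be coupled to stay within $O(\varepsilon)$ of each other forever, with probability one.

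Conversely, in every dimension we give an SDE in the class for which all mean-square differentiable, non-anticipating samplers have exponentially growing gradient variance. Our construction uses transition densities, and its constants depend on the dimension, the drift bounds and the noise level.

## 1 Introduction

The usual way to differentiate an SDE is to fix the Brownian path and differentiate the solution. The stochastic adjoint of Li et al. [17] computes this derivative with vector-Jacobian products, and later solvers compute it more accurately [15, 24]. All of these methods approximate the same random variable, so they share its variance. Li et al. list the reduction of that variance among their open directions.

On long horizons the variance can be overwhelming. Nearby trajectories of an unstable system separate exponentially, and the pathwise gradient grows with them even when its expectation is small [1, 19, 23]. Common remedies truncate the gradient or replace it with a likelihood-ratio estimator.

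An expected loss, however, depends only on the law of the solution. Fixing the Brownian path is one of many ways to write that law as a function of the parameters and a seed. We ask whether another way can keep the derivative bounded.

For confined SDEs with additive noise, defined in Section 2.1, the answer is yes. The virtual Brownian tree of [17] generates the noise from coarse to fine, and then integrates from left to right. We generate the solution itself from coarse to fine, and call the result the *solution tree*. For all seeds and all $t\ge0$, it satisfies

$$
|Z_t^{g,z}-Z_t^{g',z'}|\le C\big(e^{-ct}|z-z'|+\|g-g'\|\big),
$$

where $g$ is the nonlinear part of the drift and $z$ is the initial state. The drift need not be contractive, hyperbolic, autonomous or a gradient, and the noise may be weak.

| Sampler | Sensitivity at time $T$ | Uses |
|---|---|---|
| Fixed Brownian path [15, 17, 24] | Second moment can exceed $e^T/10$ | Drift |
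| Best non-anticipating sampler (Theorem 5.1) | Second moment can exceed $e^T/10$ | Anything |
| Solution tree (Theorem 3.3) | At most $C$ for every seed | Transition densities |

*Table 1: Worst cases over the class of Section 2.1, for mean-square differentiable samplers. All three samplers have the same law. The constant $C$ does not depend on $T$.*

Two obstacles have to be overcome. A bound for every seed must cover arbitrarily unlikely paths, so we need estimates on transition densities that are uniform in both endpoints. The tree also has infinitely many scales, so we cannot lose a constant factor at each one. We show that a node forgets its parents at coarse scales and nearly averages them at fine scales. Only boundedly many scales amplify errors appreciably.

This is a result about which samplers exist. We do not claim that the solution tree is cheap to evaluate in high dimension.

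## 2 Background: Samplers and Trees

### 2.1 Confined SDEs

We study

$$
dZ_t=\big(-Z_t+g(t,Z_t)\big)\,dt+dW_t,\qquad Z_0=z\in\mathbb R^d. \tag{1}
$$

The function $g$ and its first three spatial derivatives are continuous in $(t,x)$. Set

$$
\|g\|=\sup_{t\ge0,\;x\in\mathbb R^d}(1+|x|)^2\sum_{j=0}^3|\nabla^jg(t,x)|,
\qquad \mathcal G_K=\{g:\|g\|\le K\}.
$$

We call (1) *confined* if $g\in\mathcal G_K$ for some finite $K$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and $K$.

An equation with drift $-\kappa x+g$ and noise $\sigma\,dW$, for any scalars $\kappa,\sigma>0$, reduces to (1) by rescaling space and time. Any smooth vector field $f(x)$ can be prescribed on an arbitrarily large ball: take $g=\chi\,(f+x)$ with a smooth cutoff $\chi$. Thus the class contains the noisy Lorenz system, multi-well potentials and smooth neural drifts, each modified far from the region of interest.

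### 2.2 Samplers and Pathwise Gradients

A *sampler* for a family $g_\theta$ is a family of processes $Z^\theta$ on one probability space, each with the law of the corresponding solution of (1). The *pathwise gradient* of a loss $\mathcal L$ is $\nabla_\theta\mathcal L(Z^\theta)$.

A sampler is *non-anticipating* if there is one filtration in which every $Z^\theta$ is adapted and solves (1) for some Brownian motion $W^\theta$ of that filtration. The standard choice is $W^\theta=W$. The definition also allows

$$
dW_t^\theta=\Sigma_t^\theta\,dB_t,\qquad \Sigma_t^\theta(\Sigma_t^\theta)^\top=I,
$$

where $B$ has any dimension and $\Sigma^\theta$ depends on the parameters and the entire past.

### 2.3 A Tree for the Ornstein–Uhlenbeck Process

Let $O$ solve (1) with $g=0$, and let $q_\tau(x,y)$ be its transition density. We assign to each dyadic time $m>0$ one or two *parents*, at a distance $\tau_m$ that we call its *span*.

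The *spine nodes* are $1,2,4,\ldots$. The parent of $1$ is $s=0$, and the parent of any other spine node $m$ is $s=m/2$. For a path $x$, put

$$
\mu_m(x)=e^{-\tau_m}x_s,\qquad v_m=\tfrac12(1-e^{-2\tau_m}).
$$

The *midpoint nodes* arise by repeatedly halving $[0,1],[1,2],[2,4],\ldots$. The midpoint $m$ of $[s,t]$ has parents $s$ and $t$, and we put

$$
\mu_m(x)=\frac{x_s+x_t}{2\cosh\tau_m},\qquad v_m=\tfrac12\tanh\tau_m.
$$

By the Markov property, the innovations $O_m-\mu_m(O)$ are independent with laws $\mathcal N(0,v_mI)$. They can be generated from splittable seeds as in [17].

Write $|x|_{\mathrm{pa}(m)}$ for the largest value of $|x_r|$ over the parents $r$ of $m$. For both kinds of node,

$$
|\mu_m(x)|\le\operatorname{sech}(\tau_m)\,|x|_{\mathrm{pa}(m)},\qquad v_m\le\tau_m\wedge1. \tag{2}
$$

## 3 Sensitivity via the Solution Tree

We first compare the transition densities of (1) with $q$. We then use this comparison to correct the Gaussian innovation at each node.

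### 3.1 Transition Densities

**Lemma 3.1.** *For $g\in\mathcal G_K$ and $0\le s<t$, the transition density of (1) is*

$$
p^g_{s,t}(x,y)=q_{t-s}(x,y)\exp\Phi^g_{s,t}(x,y),
$$

*where $\Phi^g_{s,t}$ is $C^2$. Write $\nabla$ for the derivative in $(x,y)$. Uniformly in $s,t,x,y$ and $g,g'\in\mathcal G_K$,*

$$
|\nabla\Phi^g_{s,t}|+|\nabla^2\Phi^g_{s,t}|\le C, \tag{3}
$$

$$
|\nabla_x\nabla_y\Phi^g_{s,t}|\le Ce^{-c(t-s)}, \tag{4}
$$

$$
|\nabla\Phi^g_{s,t}-\nabla\Phi^{g'}_{s,t}|\le C\|g-g'\|. \tag{5}
$$

*If $\theta\mapsto g_\theta\in\mathcal G_K$ is $C^1$ in norm, then $\Phi$ and $\nabla\Phi$ are $C^1$ in $(x,y,\theta)$.*

The proof is in Appendix A.1. On short intervals, the main point is that a fast bridge accumulates only a bounded line integral of $g$. On long intervals, the main point is that the bridge mixes at a rate independent of its endpoints.

### 3.2 Correcting One Node

We use the heat-flow transport of Kim and Milman [16]. Given $h:\mathbb R^d\to\mathbb R$ and $0<v\le1$, define

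$$
F_r(u)=v\,\frac{\mathbb E[\nabla h(Y)e^{h(Y)}]}{\mathbb E[e^{h(Y)}]},
\qquad Y=ru+\sqrt{v(1-r^2)}\,N, \tag{6}
$$

where $N$ is standard Gaussian. Let $\mathsf T_{h,v}$ be the time-one map of the ODE $\dot u_r=F_r(u_r)$.

**Lemma 3.2.** *Let $h,h'$ be $C^2$, with first and second derivatives bounded by $A$. Then $\mathsf T_{h,v}$ is a diffeomorphism that carries $\mathcal N(0,vI)$ to the probability law proportional to $e^h\mathcal N(0,vI)$. The correction $R_h=\mathsf T_{h,v}-\mathrm{id}$ satisfies*

$$
|R_h|\le Av,\qquad
|R_h(u)-R_{h'}(u')|\le C_{A,d}\,v\big(|u-u'|+\|\nabla h-\nabla h'\|_\infty\big). \tag{7}
$$

*The same bounds hold for $\mathsf T_{h,v}^{-1}-\mathrm{id}$.*

Lipschitz bounds for this map are known [9]. We need the factor $v$ and the dependence on $h$, so Appendix A.2 gives a proof.

### 3.3 The Algorithm

Given a path $o$, define $x=\Psi_g(o)$ at dyadic times by $x_0=o_0$ and

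$$
x_m=\mu_m(x)+\mathsf T_{h_m,v_m}\big(o_m-\mu_m(o)\big), \tag{8}
$$

where

$$
h_m(u)=\Phi^g_{s,m}\big(x_s,\mu_m(x)+u\big)+\Phi^g_{m,t}\big(\mu_m(x)+u,x_t\big). \tag{9}
$$

At a spine node, the second term of (9) is omitted.

> **Algorithm 1: Querying the solution tree**
>
> **Input:** drift perturbation $g$, initial state $z$, seed, dyadic query time $t_*$.
>
> 1. Set $x_0=o_0=z$.
> 2. Visit spine nodes until one is at least $t_*$. Then bisect toward $t_*$.
> 3. At each visited node $m$, generate the Gaussian innovation from the seed and compute $x_m$ by (8). Keep only the states needed by the next node.
> 4. Return $x_{t_*}$.

**Theorem 3.3.** *For every $d$ and $K$ there are $C<\infty$ and $c\in(0,1)$ with the following properties. For each $g\in\mathcal G_K$, recursion (8) extends to a bijection $\Psi_g$ of $C([0,\infty);\mathbb R^d)$, and $\Psi_0$ is the identity.*

*(a) If $O$ is the Ornstein–Uhlenbeck process started at $z$, then $\Psi_g(O)$ has the law of the solution of (1).*

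*(b) For all $g,g'\in\mathcal G_K$, all continuous paths $o,o'$, and all $t\ge0$,*

$$
|\Psi_g(o)_t-\Psi_{g'}(o')_t|
\le C\Big(\sup_{r\ge0}e^{-c|t-r|}|o_r-o'_r|+\|g-g'\|\Big). \tag{10}
$$

*(c) The inverse maps satisfy the same inequality.*

The proof is in Appendix A.3. Inequality (10) is deterministic, so it has no exceptional set of seeds.

**Corollary 3.4 (Bounded gradients).** *Let $\theta\mapsto g_\theta\in\mathcal G_K$ be $C^1$ on an open subset of $\mathbb R^p$, with derivative of operator norm at most $M$. Put $Z^{\theta,z}=\Psi_{g_\theta}(O)$, where $O_t=e^{-t}z+O_t^0$ and $O^0$ starts at zero. Then $Z_t^{\theta,z}$ is $C^1$ in $(\theta,z)$. For every realization of $O^0$ and every $t$,*

$$
\|\partial_\theta Z_t^{\theta,z}\|_{\mathrm{op}}\le CM,\qquad
\|\partial_zZ_t^{\theta,z}\|_{\mathrm{op}}\le Ce^{-ct}.
$$

*Let $\mathcal L$ be a $C^1$ function of the states at finitely many times, with $\sum_i|\nabla_i\mathcal L|\le1$. Then its pathwise gradient in $\theta$ is unbiased and has norm at most $CM$.*

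*Proof.* Differentiability is proved in Appendix A.3. The two bounds follow from (10), since $e^{-c|t-r|}e^{-r}\le e^{-ct}$. The chain rule bounds the gradient of the loss, and dominated convergence gives unbiasedness. ∎

The condition on $\mathcal L$ covers terminal losses and time averages of $C^1$, $1$-Lipschitz functions.

On a dyadic grid with $L$ points, mesh at most one and horizon at least one, a query visits $O(\log L)$ nodes and stores $O(1)$ states. An additive loss can be differentiated by depth-first traversal, using $O(L)$ node evaluations and vector-Jacobian products and $O(\log L)$ stored states. These counts treat a node evaluation as one operation.

### 3.4 Numerical Approximation

The stability of the tree also prevents numerical errors from accumulating over time.

**Theorem 3.5.** *Let $g\in\mathcal G_K$ and $0<\delta\le1$. Compute $\hat x$ by (8) with two changes. At each node with $\tau_m\ge\delta$, allow an arbitrary additive error of size at most $\varepsilon(\tau_m\wedge1)$. At each node with $\tau_m<\delta$, replace $\mathsf T$ by the identity. Then, for every continuous $o$ and every dyadic $t\ge0$,*

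$$
|\hat x_t-\Psi_g(o)_t|\le C(\varepsilon+\delta).
$$

The proof is at the end of Appendix A.3. The computed path therefore follows an exact sample for all time, even when the dynamics are chaotic.

## 4 Stability of Confined Diffusions

Theorem 3.3 transfers properties of the Ornstein–Uhlenbeck process to every confined SDE.

**Corollary 4.1.** *Let $g,g'\in\mathcal G_K$.*

*(a) The two solutions started at the same point have a coupling under which, almost surely,*

$$
\sup_{t\ge0}|Z_t-Z_t'|\le C\|g-g'\|.
$$

*(b) Let $P_t$ be the transition kernel of (1) from time $0$ to time $t$. For all initial laws $\nu,\nu'$ and all $p\in[1,\infty]$, the Wasserstein distances satisfy*

$$
\mathcal W_p(\nu P_t,\nu'P_t)\le Ce^{-ct}\mathcal W_p(\nu,\nu').
$$

*(c) For every initial state and every $n$, the law of $(Z_1,\ldots,Z_n)$ satisfies a logarithmic Sobolev inequality on $\mathbb R^{nd}$ with constant $C$.*

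*Proof.* For (a), apply $\Psi_g$ and $\Psi_{g'}$ to the same $O$. For (b), couple the initial states optimally and use the same independent $O^0$.

For (c), let $N\ge n$ be a power of two. Then $Z_1,\ldots,Z_n$ depend only on $z,O_1,\ldots,O_N$. Apply (10) to piecewise linear paths that are constant after time $N$. This gives

$$
|\Delta Z_k|^2\le C\sum_je^{-2c|k-j|}|\Delta O_j|^2,
$$

so the dependence is $C$-Lipschitz in Euclidean norm. Moreover, $O_j=e^{-1}O_{j-1}+\sqrt{(1-e^{-2})/2}\,\xi_j$ for independent standard Gaussians $\xi_j$, and this linear map has norm bounded independently of $N$. The Gaussian logarithmic Sobolev inequality [11] passes through Lipschitz maps. ∎

## 5 Two Obstructions

The solution tree decides where the path will be before it decides how the path gets there. Some such anticipation is necessary.

**Theorem 5.1.** *For every $d\ge1$ there are smooth, compactly supported, autonomous fields $g_0,g_1$, an initial state $z$, and a smooth $1$-Lipschitz loss $\mathcal L$ with the following property. Let $T\ge1$, and let $Z^\theta$ be any non-anticipating sampler for $g_0+\theta g_1$, $|\theta|<1$. Suppose that*

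$$
(Z_t^\theta-Z_t^0)/\theta\longrightarrow V_t
$$

*in $L^2$ as $\theta\to0$, uniformly for $t\le T$. Then*

$$
\mathbb E\big[(\nabla\mathcal L(Z_T^0)\cdot V_T)^2\big]\ge e^T/10.
$$

By Corollary 3.4, the mean of this gradient is bounded in $T$, so its variance grows exponentially. On the same problem, the solution tree gives a gradient bounded for every seed. The proof is in Appendix A.4.

The decay assumption on $g$ cannot simply be replaced by boundedness.

**Proposition 5.2.** *Consider the scalar equations*

$$
dZ^\theta_t=(-Z^\theta_t+2\sin Z^\theta_t+\theta)\,dt+dW_t,\qquad Z^\theta_0=0.
$$

*For no $\theta>0$ is there a coupling with $\sup_{t\ge0}|Z^\theta_t-Z^0_t|\le1$ almost surely.*

The proof is in Appendix A.5.

## 6 Related Work

**Gradients of SDEs.** The stochastic adjoint and the virtual Brownian tree are due to Li et al. [17]. The tree descends from Lévy's construction and was extended in [14, 15]. These works bisect the noise and leave its map to the solution unchanged. Assaraf et al. [1] give conditions for the resulting tangent process to have bounded moments, and study its variance when they fail. Exploding gradients in learning are discussed in [19, 23].

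Likelihood-ratio estimators [10] and hybrid estimators [21, 23] can avoid exponential growth by multiplying loss values by random weights. They are easier to compute than the solution tree, but they are not derivatives of a sampled path. Jankowiak and Obermeyer [13] use the freedom to choose a transport to reduce pathwise variance in finite dimensions. We use that freedom on path space.

**Lipschitz transport.** The map at each node is that of Kim and Milman [16]. Fathi, Mikulincer and Shenfeld [9] show that it is Lipschitz for log-Lipschitz perturbations. Their result does not apply directly to the path law of (1). Its log-density relative to $O$ contains a stochastic integral, and on an infinite horizon the two laws are typically singular. The new steps here are the uniform estimates of Lemma 3.1 and the composition of transports across scales. Conforti [4] proves related time-uniform derivative estimates for Hamilton–Jacobi–Bellman equations.

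**Contraction and stability.** Without global contractivity, reflection coupling gives contraction in $\mathcal W_1$ [7]. For finite $p>1$, Luo and Wang [18] obtain bounds involving $|z-z'|^{1/p}$. Bounds linear in the initial distance are known for finite $p$ under stronger confinement [25] or sufficiently strong noise [20]. These works cover drifts outside our class, and several have much better constants. We know of no earlier result that gives Corollary 4.1(a), or the case $p=\infty$ of (b), for arbitrary dynamics in a bounded region and arbitrary positive noise.

Shadowing methods [26] obtain bounded sensitivities for deterministic systems under hyperbolicity. The statistical stability of Ornstein and Weiss [22] couples trajectories closely outside a small fraction of times. Corollary 4.1(a) assumes no hyperbolicity and has no exceptional times.

**Non-anticipating couplings.** Different stochastic flows with the same generator are studied in [8]. The antisymmetry used in Appendix A.4 is familiar from tangent processes [5]. For scalar SDEs, synchronous coupling is known to be optimal among non-anticipating couplings [2, 3]. Theorem 5.1 applies the idea behind that fact to a radial coordinate.

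## 7 Discussion

For confined SDEs with additive noise, the law of the solution never forces pathwise gradients to explode with the horizon. Requiring the sampler to be non-anticipating can force them to. Sampling from coarse to fine gives derivatives bounded for all seeds and all times.

The main limitations are quantitative. Each node requires transition densities and the Gaussian integrals in (6). For an autonomous drift, only one density is needed per dyadic span, but computing it is hard in high dimension. Our proof also gives constants that grow like iterated exponentials in $K$. We report no experiments. It remains open whether learned approximations to the node maps are useful in practice, and which parts of the result extend to state-dependent or degenerate noise.

## A Appendix

### A.1 Proof of Lemma 3.1

Shift time so that the interval is $[0,\tau]$, and suppress the time argument of $g$. Let $g_\theta$ be a $C^1$ family in $\mathcal G_K$, and write $\dot g$ for its derivative in one direction. To obtain (5), it suffices to prove

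$$
|\nabla\partial_\theta\Phi|\le C\|\dot g\| \tag{11}
$$

and integrate along the segment from $g$ to $g'$.

The Ornstein–Uhlenbeck bridge from $x$ to $y$ is $X=\ell+\beta$, where

$$
\ell_r=\frac{\sinh(\tau-r)}{\sinh\tau}\,x+\frac{\sinh r}{\sinh\tau}\,y,
\qquad d\beta_r=-\coth(\tau-r)\beta_r\,dr+dB_r,\quad\beta_0=0.
$$

The law of $\beta$ does not depend on $x,y$. The two coefficients in $\ell_r$ are monotone in $r$, and they are at most $e^{-r}$ and $e^{-(\tau-r)}$ respectively.

**Step 1: short intervals.** Suppose $\tau\le2$. Girsanov's theorem, conditioned on the endpoint as in [6], gives $e^\Phi=\mathbb Ee^S$, where

$$
\begin{aligned}
S={}&\int_0^\tau g(X)\cdot\dot\ell\,dr+\int_0^\tau g(X)\cdot dB\\
&-\int_0^\tau\coth(\tau-r)\,g(X)\cdot\beta\,dr
+\int_0^\tau\big(X\cdot g(X)-\tfrac12|g(X)|^2\big)\,dr.
\end{aligned}
$$

Here $\dot\ell=d\ell/dr$. Put $\beta^*=\sup_r|\beta_r|$. Each coordinate $\ell^i$ is a combination of $e^r$ and $e^{-r}$, so it has at most two intervals of monotonicity. Also $|X_r|\ge(|\ell_r^i|-\beta^*)_+$. Changing variables on each such interval gives

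$$
\int_0^\tau\frac{|\dot\ell_r|\,dr}{(1+|X_r|)^2}
\le2d\int_{\mathbb R}\frac{du}{(1+(|u|-\beta^*)_+)^2}
=4d(1+\beta^*). \tag{12}
$$

The right side does not involve $x$ or $y$.

A derivative of $S$ in $x$ or $y$ falls either on a function of $X$ or on $\dot\ell$. In the first case it contributes a coefficient in $[0,1]$. In the second it replaces $\dot\ell$ by a function whose absolute integral is one. The function $x\cdot g-|g|^2/2$ and its derivatives through order three are bounded.

By (12), $S$ and each of its derivatives of order at most two are therefore the sum of two terms. One is an Itô integral with integrand bounded by $C$. The other is bounded by $C\Xi$, where

$$
\Xi=1+\beta^*+\int_0^\tau\coth(\tau-r)|\beta_r|\,dr.
$$

The same holds for $\partial_\theta S$ and $\nabla\partial_\theta S$, with $C\|\dot g\|$ in place of $C$.

The variable $\Xi$ has Gaussian tails uniformly for $\tau\le2$. For $\beta^*$, this follows from the equality in law of the processes $\beta_r$ and $O_r^0-O_\tau^0\sinh r/\sinh\tau$. For the integral, the sub-Gaussian norm of $|\beta_r|$ is at most $C\sqrt{\tau-r}$, and the triangle inequality applies. The Itô integrals also have uniformly Gaussian tails.

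Thus $e^S$ and the derivatives above have uniformly bounded moments of each order. Jensen's inequality gives $\mathbb Ee^S\ge e^{\mathbb ES}\ge c$. Taylor's formula, the bound on $\nabla^3g$ and the Burkholder–Davis–Gundy inequality show that the formal derivatives are continuous derivatives in every $L^p$. We may therefore differentiate $\log\mathbb Ee^S$, and obtain

$$
|\Phi|+|\nabla\Phi|+|\nabla^2\Phi|\le C,\qquad
|\partial_\theta\Phi|+|\nabla\partial_\theta\Phi|\le C\|\dot g\|. \tag{13}
$$

This proves the lemma for $\tau\le2$.

**Step 2: derivative bounds on long intervals.** Suppose $\tau>2$. Put $n=\lfloor\tau\rfloor$, $\eta=\tau/n\in[1,2]$ and $t_k=k\eta$. The Chapman–Kolmogorov equation gives

$$
e^{\Phi_{0,\tau}(x,y)}=\mathbb Ee^U,\qquad
U=\sum_{k=1}^nU_k,\qquad U_k=\Phi_{t_{k-1},t_k}(X_{t_{k-1}},X_{t_k}).
$$

We differentiate with $\beta$ fixed. By (13), derivatives of $U_k$ of order at most two are bounded. Each $x$-derivative contributes a further factor $Ce^{-k}$, and each $y$-derivative a factor $Ce^{-(n-k)}$. Summing gives $|\nabla U|+|\nabla^2U|\le C$.

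Let $\nu$ be the law of $\beta$ reweighted by $e^U$. For any two of the variables under consideration,

$$
\partial\Phi=\mathbb E_\nu\partial U,\qquad
\partial\partial'\Phi=\mathbb E_\nu\partial\partial'U+\operatorname{Cov}_\nu(\partial U,\partial'U). \tag{14}
$$

This proves (3) on all intervals, and also the stated differentiability.

**Step 3: mixing of the bridge.** Under $\nu$, the sequence $Y_k=\beta_{t_k}$ is a Markov chain. For $1\le k<n$, its transition density from $u$ to $w$ is proportional to

$$
\mathcal N(w;a_ku,s_k^2I)\,
\exp\Big\{\Phi_{t_{k-1},t_k}(\ell_{t_{k-1}}+u,\ell_{t_k}+w)
+\Phi_{t_k,\tau}(\ell_{t_k}+w,y)\Big\},
$$

where

$$
a_k=\frac{\sinh((n-k)\eta)}{\sinh((n-k+1)\eta)}\le e^{-1},\qquad
s_k^2=\frac1{\coth\eta+\coth((n-k)\eta)}\in\big[\tfrac12\tanh1,\tfrac12\big].
$$

By (3), the exponent is $C$-Lipschitz in $w$. Hence the density of $\zeta=w-a_ku$, relative to $\mathcal N(0,s_k^2I)$, lies between $C^{-1}e^{-C|\zeta|}$ and $Ce^{C|\zeta|}$.

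It follows that

$$
\mathbb E_\nu\big[|Y_k|\mid Y_{k-1}=u\big]\le e^{-1}|u|+C,
$$

and so $\mathbb E_\nu|Y_k|\le C$. It also follows that, for $u$ in any fixed ball, the transition density is bounded below on the unit ball. All these bounds are uniform in $k,n,x,y$.

We use the following form of Harris' theorem [12, Theorem 1.3]. Suppose a kernel $P$ and a function $V\ge0$ satisfy $PV\le\gamma V+A$ with $\gamma<1$. Suppose also that $P(u,\cdot)\ge\alpha\pi$ on $\{V\le R\}$, for a probability measure $\pi$, some $\alpha>0$ and some $R>2A/(1-\gamma)$. Then there are $b>0$ and $\rho<1$, depending only on $\gamma,A,\alpha,R$, such that $P$ contracts the distance $\int(1+bV)\,d|\nu_1-\nu_2|$ by the factor $\rho$.

Our kernels satisfy these hypotheses with $V(u)=|u|$ and common constants, so their contractions can be composed. Let $f_k$ be a function of $(Y_{k-1},Y_k)$ and $f_l'$ a function of $(Y_{l-1},Y_l)$, both bounded by one. For $l>k$,

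$$
\big|\mathbb E_\nu[f_l'\mid Y_0,\ldots,Y_k]-\mathbb E_\nu f_l'\big|
\le C\rho^{\,l-k-1}(1+|Y_k|).
$$

Consequently $|\operatorname{Cov}_\nu(f_k,f_l')|\le Ce^{-c|k-l|}$ for all $k,l$, and we may take $c\le1$. Now (14) yields

$$
|\nabla_x\nabla_y\Phi|
\le Cne^{-n}+C\sum_{k,l}e^{-k-(n-l)-c|k-l|}\le Cn^2e^{-cn}.
$$

This is (4) after decreasing $c$. Similarly,

$$
|\nabla\partial_\theta\Phi|
\le C\|\dot g\|\sum_k\big(e^{-k}+e^{-(n-k)}\big)\Big(1+\sum_le^{-c|k-l|}\Big)
\le C\|\dot g\|,
$$

which is (11). ∎

### A.2 Proof of Lemma 3.2

In this proof, constants depend on $A$ and $d$. Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for the average and covariance under the weight $e^{h(Y)}$ in (6). Then $|F_r|\le Av$, and

$$
\nabla F_r=vr\big(\langle\nabla^2h\rangle+\operatorname{Cov}(\nabla h,\nabla h)\big)
$$

has norm at most $Cv$. Both are continuous in $(r,u)$, so the ODE defines a flow of diffeomorphisms.

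Let $\gamma$ be the density of $\mathcal N(0,vI)$, and put $f_r(u)=\mathbb Ee^{h(Y)}$. Mehler's formula gives

$$
r\,\partial_rf_r=-(v\Delta f_r-u\cdot\nabla f_r),\qquad 0<r<1.
$$

Since $F_r=(v/r)\nabla\log f_r$, this is the continuity equation

$$
\partial_r(f_r\gamma)+\operatorname{div}(f_r\gamma F_r)=0.
$$

The velocity is bounded and Lipschitz, so the flow carries $f_0\gamma$ to $f_1\gamma$. As $f_0$ is constant and $f_1=e^h$, the claim about the law follows.

Put $k=h'-h$. Along the segment $h_\epsilon=h+\epsilon k$,

$$
\partial_\epsilon F_r
=v\big(\langle\nabla k\rangle+\operatorname{Cov}(\nabla h_\epsilon(Y),\,k(Y)-k(ru))\big).
$$

We have $|k(Y)-k(ru)|\le\|\nabla k\|_\infty|N|$ and

$$
\langle|N|\rangle\le\frac{\mathbb E[|N|e^{A|N|}]}{\mathbb E[e^{-A|N|}]}\le C.
$$

Hence the two velocity fields satisfy

$$
|F_r(u)-F_r'(u')|\le Cv\big(|u-u'|+\|\nabla k\|_\infty\big).
$$

By Grönwall's inequality, their trajectories stay within $C(|u_0-u_0'|+\|\nabla k\|_\infty)$ of each other. Since $R_h(u_0)=\int_0^1F_r(u_r)\,dr$, this proves (7). Running the ODE backward proves the bounds for the inverse. ∎

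### A.3 Proofs of Theorems 3.3 and 3.5

Choose $a\in(0,1/2]$ such that (4) holds with rate $2a$. We prove Theorem 3.3 with $c=a$.

**Lemma A.1 (Propagation through the tree).** *For a constant $C_1$, let*

$$
\lambda(\tau)=e^{a\tau}\big(\operatorname{sech}\tau+C_1(\tau\wedge1)e^{-2a\tau}\big).
$$

*Suppose $E_0=0$, and suppose nonnegative numbers $E_m$ satisfy*

$$
E_m\le\lambda(\tau_m)|E|_{\mathrm{pa}(m)}+\varepsilon(\tau_m\wedge1)
$$

*on a set of nodes closed under taking parents. Then $E_m\le C_2\varepsilon$ on that set, where $C_2$ depends only on $a$ and $C_1$.*

*Proof.* We have $\lambda(\tau)\le(2+C_1)e^{-a\tau}$. Choose a power of two $\tau_*\ge1$ such that $\lambda(\tau)\le1/2$ for $\tau>\tau_*$. For $\tau\le\tau_*$, we have $\lambda(\tau)\le1+C_3\tau$.

Only finitely many spine nodes have span at most $\tau_*$. On them $E_m\le C_4\varepsilon$, where we take $C_4\ge2$. The same bound extends by induction along the rest of the spine, because $C_4/2+1\le C_4$. For the same reason, it extends to all midpoint nodes of span greater than $\tau_*$.

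Process the remaining midpoint nodes by span: $\tau_*,\tau_*/2,\ldots$. At span $\tau$, a common bound $B$ on the earlier nodes increases to at most $(1+C_3\tau)B+\varepsilon\tau$. These spans sum to $2\tau_*$. Therefore

$$
E_m\le e^{2C_3\tau_*}(C_4+2\tau_*)\varepsilon. \qquad ∎
$$

**The Lipschitz bound.** Let $x=\Psi_g(o)$ and $x'=\Psi_{g'}(o')$ at dyadic times. Write $\Delta$ for the difference between unprimed and primed quantities, and put $D=x-o$. Recursion (8) becomes

$$
D_m=\mu_m(D)+R_{h_m}\big(o_m-\mu_m(o)\big),\qquad D_0=0. \tag{15}
$$

A parent affects $\nabla h_m$ in two ways. It enters through $\mu_m(x)$, which we control by (2) and (3). It also enters as the other argument of $\Phi$, which we control by (4). Together with (5), this gives

$$
\|\Delta\nabla h_m\|_\infty\le C\big(e^{-2a\tau_m}|\Delta x|_{\mathrm{pa}(m)}+\|\Delta g\|\big).
$$

Let $R_m$ denote the correction in (15). Lemma 3.2 and (2) imply

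$$
|\Delta R_m|\le C(\tau_m\wedge1)
\Big(|\Delta o_m|+e^{-2a\tau_m}\big(|\Delta o|_{\mathrm{pa}(m)}+|\Delta D|_{\mathrm{pa}(m)}\big)+\|\Delta g\|\Big). \tag{16}
$$

Fix any $t\ge0$, and define

$$
w(r)=e^{a|r-t|}\sup_{u\ge0}e^{-a|u-t|}|\Delta o_u|+\|\Delta g\|.
$$

We may assume $0<w<\infty$, since otherwise there is nothing to prove. Both $|\Delta o_r|$ and $\|\Delta g\|$ are at most $w(r)$. At a parent of $m$, the weight is at most $e^{a\tau_m}w(m)$.

By (15) and (16), the numbers $E_m=|\Delta D_m|/w(m)$ satisfy Lemma A.1 with $\varepsilon=C$. Thus

$$
|\Delta x_m|\le Cw(m) \tag{17}
$$

at every dyadic time.

**Continuity.** If $g'=0$, then $\Phi^{g'}=0$ and the recursion is the identity. Applying (17) with $g'=0$ and $o'=o$ shows that $|D_m|\le C$. At a midpoint $m$ of span $\tau\le1$, equation (15) then gives

$$
\big|D_m-\tfrac12(D_{m-\tau}+D_{m+\tau})\big|\le C\tau. \tag{18}
$$

The piecewise linear interpolants of $D$ on the grids $2^{-j}\mathbb N$ therefore converge uniformly. Their limit defines $\Psi_g(o)$ as a continuous path. Letting $m\to t$ in (17) proves (b).

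**The inverse.** Given $x$, the functions $h_m$ are known, and (8) has the unique solution

$$
o_m=\mu_m(o)+\mathsf T_{h_m,v_m}^{-1}\big(x_m-\mu_m(x)\big).
$$

Now $D_m-\mu_m(D)$ depends only on $x$ and $g$. By the inverse bounds in Lemma 3.2, its variation is at most

$$
C(\tau_m\wedge1)\big(|\Delta x_m|+e^{-2a\tau_m}|\Delta x|_{\mathrm{pa}(m)}+\|\Delta g\|\big).
$$

The preceding two arguments apply with $w$ built from $\Delta x$. They give a continuous inverse path and prove (c).

**The law.** Enumerate any finite set of nodes closed under taking parents, with parents before children. When the midpoint of $[s,t]$ is added, no other node in $(s,t)$ is present. When a spine node is added, no node beyond its parent is present.

By the Markov property, the conditional density of the solution at the new node is proportional to $p^g_{s,m}(x_s,\cdot)\,p^g_{m,t}(\cdot,x_t)$ in the first case, and equals $p^g_{s,m}(x_s,\cdot)$ in the second. After subtracting $\mu_m(x)$, this law is proportional to $e^{h_m}\mathcal N(0,v_mI)$.

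The innovation $O_m-\mu_m(O)$ is independent of the earlier nodes. By Lemma 3.2, recursion (8) gives exactly this conditional law. All dyadic finite-dimensional distributions are therefore correct, and continuity proves (a). ∎

**Differentiability in Corollary 3.4.** By Lemma 3.1, $h_m$ and $\nabla h_m$ are $C^1$ in $u$, the parents and $\theta$. The function $h_m$ and its parameter derivatives grow at most linearly in $u$, locally uniformly in the parameters. Hence (6) is $C^1$, and so is each node map.

It follows that the interpolants of $D$ are $C^1$ in $(\theta,z)$. By (16) and (17), the expression inside the absolute value in (18) has Lipschitz constant at most $C(1+M)\tau$ in these variables, locally. The derivatives of the interpolants therefore converge uniformly, which proves that $Z_t^{\theta,z}$ is $C^1$ for every $t$. ∎

**Proof of Theorem 3.5.** Put $E_m=|\hat x_m-\Psi_g(o)_m|$. The nodes with $\tau_m\ge\delta$, together with time zero, are closed under taking parents. On them, (16) with $\Delta o=0$ and $\Delta g=0$ gives the hypothesis of Lemma A.1. Thus $E_m\le C\varepsilon$ there.

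At finer nodes, (2) and (7) give $E_m\le|E|_{\mathrm{pa}(m)}+C\tau_m$. The dyadic spans below $\delta$ sum to less than $2\delta$. ∎

### A.4 Proof of Theorem 5.1

**The example.** Let $f(x)=|x|-2$, and let $\mathcal S=\{1\le|x|\le3\}$. Choose smooth compactly supported $g_0,g_1$ such that, on a neighborhood of $\mathcal S$,

$$
b(x):=-x+g_0(x)=\Big(3f(x)-\frac{d-1}{2|x|}\Big)\frac{x}{|x|},
\qquad g_1(x)=\frac{x}{|x|}.
$$

Take $|z|=2$, and take a smooth $1$-Lipschitz loss equal to $f$ near $\mathcal S$. With $\mathcal A=b\cdot\nabla+\frac12\Delta$, we have on $\mathcal S$

$$
\mathcal Af=3f,\qquad|\nabla f|=1,\qquad\nabla^2f\,\nabla f=0,\qquad\nabla f\cdot g_1=1. \tag{19}
$$

**The tangent equation.** Write $Z=Z^0$ and $W=W^0$. By (1) and the differentiability assumption, the martingales $M^\theta=(W^\theta-W)/\theta$ converge in $L^2$ to a continuous martingale $M$. A continuous version of $V$ satisfies

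$$
dV=\big(\nabla b(Z)V+g_1(Z)\big)\,dt+dM,\qquad V_0=0.
$$

Since $W^\theta$ and $W$ have the same quadratic variation,

$$
\langle M^{\theta,i},W^j\rangle+\langle W^i,M^{\theta,j}\rangle
=-\theta\langle M^{\theta,i},M^{\theta,j}\rangle.
$$

Letting $\theta\to0$ shows that the matrix $\langle M^i,W^j\rangle$ is antisymmetric.

Let $\zeta$ be the first time that $|f(Z)|=1$. Before $\zeta$, the process $Y=f(Z)$ solves

$$
dY=3Y\,dt+dB,\qquad dB=\nabla f(Z)\cdot dW,\qquad Y_0=0.
$$

After $\zeta$, extend $B$ by the increments of $W^1$. Then $B$ is a scalar Brownian motion.

Put $U=\nabla f(Z)\cdot V$. Itô's formula and (19) give, before $\zeta$,

$$
dU=(3U+1)\,dt+dN,\qquad dN=(\nabla^2f(Z)V)\cdot dW+\nabla f(Z)\cdot dM.
$$

The covariation term in the product rule vanishes because it pairs a symmetric matrix with an antisymmetric one. Antisymmetry and $\nabla^2f\,\nabla f=0$ also give $\langle N,B\rangle=0$.

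**Conditioning on survival.** The event $A=\{\zeta>T\}$ is determined by $B$. By martingale representation, its indicator is a constant plus a stochastic integral against $B$. It is therefore orthogonal to the square-integrable variable $\int_0^{T\wedge\zeta}e^{-3r}\,dN_r$. Solving the equation for $U$ gives

$$
\mathbb E[U_T\mathbf1_A]=\frac{e^{3T}-1}{3}\,\mathbb P(A).
$$

To bound $\mathbb P(A)$, let $k(y)=\cos(\pi y/2)$ and $\varphi(y)=e^{-3y^2}k(y)$. On $[-1,1]$,

$$
\tfrac12\varphi''+3y\varphi'
=e^{-3y^2}\big(\tfrac12k''-3yk'-3k\big)\ge-(3+\pi^2/8)\varphi.
$$

Also $0\le\varphi\le1$, $\varphi(0)=1$ and $\varphi(\pm1)=0$. Optional stopping gives $\mathbb P(A)\ge e^{-(3+\pi^2/8)T}$.

On $A$, the pathwise gradient equals $U_T$. By Cauchy–Schwarz, its second moment is at least

$$
\frac{(e^{3T}-1)^2}{9}\,e^{-(3+\pi^2/8)T}\ge\frac{e^T}{10},\qquad T\ge1. \qquad ∎
$$

### A.5 Proof of Proposition 5.2

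Let $b_\theta(x)=-x+2\sin x+\theta$. For a bounded open interval $I$, the limit

$$
\Lambda_\theta(I)=-\lim_{T\to\infty}\frac1T\log\mathbb P\big(Z_t^\theta\in I\text{ for all }t\in[1,T]\big)
$$

is the principal Dirichlet eigenvalue of the negative generator on $I$. Conjugating by $\exp\int b_\theta$ identifies it with the lowest Dirichlet eigenvalue of

$$
-\tfrac12\partial_x^2+\tfrac12(b_\theta^2+b_\theta').
$$

Put $x_n=\pi/3+2\pi n$, $I_n=(x_n-1,x_n+1)$ and $J_n=(x_n-2,x_n+2)$. A coupling that stays within distance one would imply

$$
\Lambda_\theta(I_n)\ge\Lambda_0(J_n). \tag{20}
$$

For large $n$, the function $|b_0|=x-2\sin x$ attains its minimum over $J_n$ at $x_n$. Call this minimum $H$; it tends to infinity with $n$. Since $b_0'\ge-3$,

$$
\Lambda_0(J_n)\ge\tfrac12H^2-\tfrac32.
$$

We have $b_0'(x_n)=0$ and $|b_0''|\le2$. Thus $|b_\theta|\le H-\theta+H^{-1/2}$ on the interval $|x-x_n|\le H^{-1/4}$. A cosine test function supported there gives

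$$
\Lambda_\theta(I_n)
\le\tfrac12(H-\theta+H^{-1/2})^2+\tfrac12+\tfrac{\pi^2}{8}H^{1/2}
=\tfrac12H^2-\theta H+O(H^{1/2}).
$$

For fixed $\theta>0$ and large $n$, these two bounds contradict (20). ∎
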